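# Classically-assisted quantum rate distortion coding: a single-letter formula for sources of large stable rank

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wilde, Datta, Hsieh, and Winter expressed the quantum rate distortion function with free classical communication as a regularized entanglement of formation. For the distortion measure based on entanglement fidelity, the regularization has since been removed for qubit sources and for maximally mixed sources. We remove it, for the same measure and at every distortion, for all finite-dimensional sources whose stable rank $\mathrm{Tr}\rho^2/\|\rho\|_\infty^2$ is at least 19. The optimal rate is then a classical minimization over the spectrum of the source. It is attained by weakly measuring each letter in its eigenbasis. If the largest eigenvalue is below $1/3$, the same formula holds at all sufficiently low rates. For an arbitrary source, it exceeds the true rate by at most one qubit per letter. The converse rests on a new entropy inequality for block matrices.

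## I. Introduction

The von Neumann entropy of a memoryless quantum source is the least rate at which it can be stored faithfully [1]. Quantum rate distortion theory asks how much can be saved when errors are tolerated. Barnum [2] posed the question with the average entanglement infidelity per letter as the distortion measure, and we use this measure throughout.

Devetak and Berger [3] allowed the sender unlimited classical communication. They obtained a formula for the maximally mixed qubit. For a biased qubit, they conjectured that it is optimal to act on each letter separately, with Kraus operators that commute with the source state. Wilde, Datta, Hsieh, and Winter [4] then characterized the optimal rate for every source by a regularized entanglement of formation. That formula involves blocks of unbounded length. Since the entanglement of formation is not additive in general [5], [6], the limit cannot simply be dropped.

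Two cases have recently been settled. Dong, Song, Ye, Adesso, and Wang [7] proved the conjecture of [3] for qubits, and Adesso and Fang [8] extended the underlying superadditivity to qubit–qudit pairs. Fang [9] found the rate for the maximally mixed source in every dimension. For general sources, the result of [10] reduces the problem to minimizing an entanglement cost, which is itself regularized. As far as we know, the rate distortion function has not been determined for any source of rank at least three whose nonzero eigenvalues are not all equal.

## II. Summary of Results

Let the source have eigenvalues $p_1\ge\dots\ge p_d>0$, and let $J$ have distribution $p$. Define

$$
R_{\rm diag}(D)=\min\Big\{H(J|Z):\ \sum_z\Big(\sum_j p_j\sqrt{W(z|j)}\Big)^2\ge 1-D\Big\},\tag{1}
$$

where $W$ ranges over classical channels from $J$ to $Z$. It suffices to let $Z$ take $d+1$ values.

Theorem 4 shows that (1) is the optimal rate at every distortion for a class of sources that we call *diffuse*. The class contains every source of stable rank at least 19, and every source whose largest eigenvalue has multiplicity at least 14. For these sources the structure conjectured by Devetak and Berger is therefore optimal. If only $p_1<1/3$ is assumed, we obtain the formula at low rates. With no assumption, we show that (1) equals the first term of the regularized formula and that regularization saves at most one qubit. We do not prove equality for all sources.

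Our converse measures one letter at a time and bounds the entanglement that this destroys. The same scheme is used in [7], [9], [11], and in the language of logarithmic Sobolev inequalities in [12]. From Fang [9] we also take the idea of subtracting a multiple of each diagonal block and controlling the remainder by interpolation.

Fang's inequality uses the unweighted sum of the norms of the diagonal blocks, which suits a flat spectrum. To handle unequal eigenvalues, we bound each block row separately in terms of one $d\times d$ density matrix, obtained from a semidefinite program. This reduces the converse to a condition on the Lagrange multipliers of (1), which we then verify.

Section III fixes notation. Section IV states the theorem and proves achievability. Section V proves the block inequality, Section VI studies the multipliers, and Section VII completes the converse.

## III. Notations and Definitions

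All spaces are finite-dimensional. Logarithms are natural, so one qubit corresponds to a rate of $\ln2$. For matrices we write $\langle X,Y\rangle=\mathrm{Tr}X^\dagger Y$ and $\|X\|^2=\langle X,X\rangle$. A bipartite vector is identified with its coefficient matrix $X$, whose rows belong to the reference. Its entanglement is

$$
E(X)=-\mathrm{Tr}\,X^\dagger X\ln X^\dagger X+\|X\|^2\ln\|X\|^2 .
$$

This function is continuous, and $E(cX)=|c|^2E(X)$. The entanglement of formation $E_F$ of a state is the minimum of $\sum_aE(X_a)$ over its decompositions $\sum_a|X_a\rangle\langle X_a|$.

Left and right multiplication are denoted by $\mathsf L_AY=AY$ and $\mathsf R_BY=YB$. These maps commute. We use the following standard facts [13]. The functions $\ln x$ and $x^\nu$, $0<\nu\le1$, are operator monotone. Moreover, $V^\dagger A^\nu V\le(V^\dagger AV)^\nu$ for $A\ge0$ and every isometry $V$.

The first lemma is an infinitesimal variant of [9, Lemma 3.2] and is proved by the same method.

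**Lemma 1.** *For positive definite $A,B$ and every matrix $Y$ of compatible size,*

$$
\langle Y,\ln(\mathsf L_A+\mathsf R_B)Y\rangle+E(Y)\le\|Y\|^2\ln(\mathrm{Tr}A+\mathrm{Tr}B).
$$

**Proof.** Assume $\|Y\|=1$, and take a singular value decomposition $Y=\sum_iy_i|l_i\rangle\langle r_i|$ with $y_i>0$. Put

$$
F(z)=(\mathsf L_A+\mathsf R_B)^{z/2}\sum_iy_i^{1-z}|l_i\rangle\langle r_i| .
$$

If $\mathrm{Re}\,z=0$, then $\|F(z)\|=1$. If $\mathrm{Re}\,z=1$, the sum is a partial isometry, so $\|F(z)\|^2\le\mathrm{Tr}A+\mathrm{Tr}B$. The three-lines theorem gives $\|F(x)\|^2\le(\mathrm{Tr}A+\mathrm{Tr}B)^x$ on $[0,1]$, with equality at $x=0$. Differentiating at $0$ proves the claim. ∎

The next two lemmas are scalar and are proved in the Appendix.

**Lemma 2.** *For $0<\nu\le1$, let*

$$
e_\nu(y)=\frac{e^{\nu y}-1}{\nu},\qquad \kappa_\nu(y)=y+\frac{y^2}{e_\nu(y)-y},\qquad\kappa_\nu(0)=\frac2\nu .
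$$

*Then $x\mapsto\exp\kappa_\nu(\ln x)$ is concave on $(0,\infty)$, and its tangent lines have positive slope and positive intercept.*

**Lemma 3.** *Let $h(x)=x\ln x-x+1$ and $0<\beta<1$. Then $h(N)\le\beta^2h(r)$ in each of the following cases:*

1. *$r\ge1$ and $1\le N\le1+\beta^2(r-1)+(\beta-\beta^2)\ln r$;*
2. *$0<r\le1$ and $1-\beta(1-r)\le N\le1$.*

## IV. Classically-Assisted Quantum Rate Distortion

### A. The coding theorem

Let $\rho=\sum_jp_j|j\rangle\langle j|$, with $d\ge2$ and purification $|\psi\rangle=\sum_j\sqrt{p_j}|j\rangle_R|j\rangle_A$. Assuming full rank loses nothing, because the receiver can map each output into the support of $\rho$ without lowering the fidelity.

A channel from $A^n$ to $B^n$, with $B\cong A$, turns $\psi^{\otimes n}$ into a state $\Omega_{R^nB^n}$. Its distortion is $1-\frac1n\sum_i\langle\psi|\Omega_{R_iB_i}|\psi\rangle$. Let $R_n(D)$ be the minimum of $E_F(\Omega)/n$ over channels with distortion at most $D$.

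Let $R^q_\to(D)$ be the least asymptotic rate of quantum communication that achieves distortion $D$ with free forward classical communication and no prior entanglement. Theorem 10 of [4] states that

$$
R^q_\to(D)=\lim_{n\to\infty}R_n(D).\tag{2}
$$

For each $j$, let $z_j\in(0,1]$ solve

$$
z_j\Big(1+\frac{\ln(1/z_j)}{\ln14}\Big)^2=\frac{p_j}{p_1}.\tag{3}
$$

The left side increases with $z_j$ because $\ln14>2$, so the solution is unique. We call $\rho$ *diffuse* if $\sum_jz_j\ge14$.

**Theorem 4.** *Consider the entanglement fidelity distortion measure.*

*(a) If $\rho$ is diffuse, then for all $n\ge1$ and $D\ge0$,*

$$
R^q_\to(D)=R_n(D)=R_{\rm diag}(D).\tag{4}
$$

*(b) If $p_1<1/3$, there is a $D_1<1-\mathrm{Tr}\rho^2$ such that (4) holds for all $n$ and all $D\ge D_1$. Here $1-\mathrm{Tr}\rho^2$ is the distortion at which the rate reaches zero.*

*(c) For every $\rho$ and every $D\ge0$, we have $R_1(D)=R_{\rm diag}(D)$ and*

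$$
R_{\rm diag}(D)-\ln2\le R^q_\to(D)\le R_{\rm diag}(D).
$$

**Example 5.** A source is diffuse if its largest eigenvalue has multiplicity at least 14. It is also diffuse if its stable rank $\sum_j(p_j/p_1)^2$ is at least 19. Indeed, (3) gives

$$
\frac{(p_j/p_1)^2}{z_j}\le\max_{v\ge0}e^{-v}\Big(1+\frac v{\ln14}\Big)^4=14\Big(\frac4{e\ln14}\Big)^4<1.354<\frac{19}{14}.
$$

The stable rank is at least $1/(dp_1^2)$. For a spectrum drawn uniformly from the simplex, $\Pr[p_1>x]\le d(1-x)^{d-1}$. Such a source is therefore diffuse with probability tending to one as $d\to\infty$.

### B. Achievability and the dual problem

Given $W$, apply to each letter the channel with Kraus operators $\sum_j\sqrt{W(z|j)}|j\rangle\langle j|$. Its entanglement fidelity is the sum in (1), and these Kraus operators give an ensemble of average entanglement $H(J|Z)$. Hence

$$
R_n(D)\le R_{\rm diag}(D)\quad\text{for all }n.\tag{5}
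$$

For the converse we pass to Lagrange multipliers. Fix $\lambda>0$ and put $s_j=\lambda p_j$. Call $G\in\mathbb R^d$ *admissible* if, for every nonnegative vector $y$ with sum $N$,

$$
\Big(\sum_j\sqrt{s_jy_j}\Big)^2\le\sum_jy_j(G_j-\ln y_j)+N\ln N.\tag{6}
$$

Call $G$ *optimal* if it minimizes $\sum_jp_jG_j$ among admissible vectors, and denote this minimum by $v(\lambda)$.

A channel $W$ is equivalent to an ensemble of posterior distributions $t$ with mean $p$. The rate and the fidelity in (1) are the ensemble averages of $H(t)$ and of $F(t)=(\sum_j\sqrt{p_jt_j})^2$. Thus $R_{\rm diag}$ is convex, nonincreasing, and lower semicontinuous. The Fenchel–Carathéodory theorem gives the bound of $d+1$ values for $Z$.

Admissibility says that $-\sum_jG_jt_j$ is a minorant of $H-\lambda F$ on the simplex. The convex envelope of $H-\lambda F$ has a supporting hyperplane at the interior point $p$. Therefore an optimal $G$ exists, and the envelope equals $-v(\lambda)$ at $p$. It follows that

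$$
R_{\rm diag}(D)=\sup_{\lambda>0}\,[\lambda(1-D)-v(\lambda)].\tag{7}
$$

The supremum is attained at $\lambda$ whenever $-\lambda$ is a subgradient of $R_{\rm diag}$ at $D$.

For $G$ with positive entries, define on $[0,1]$

$$
T_j(x)=G_j-\ln x,\qquad\varphi_j(x)=\frac{s_j}{T_j(x)},\qquad\varphi_j(0)=0,
$$

and put $S_G(t)=\sum_j\varphi_j(t_j)$.

**Lemma 6.** *A vector $G$ is admissible if and only if its entries are positive and $S_G(t)\le1$ for every probability vector $t$.*

**Proof.** Suppose $G$ is admissible. Taking $y$ to be a coordinate vector gives $G_j\ge s_j>0$. For positive $t$, the right side of (6) is at most $\sum_jy_jT_j(t_j)$, by nonnegativity of relative entropy. The choice $y_j=s_j/T_j(t_j)^2$ gives $S_G(t)^2\le S_G(t)$. Continuity covers the remaining $t$.

Conversely, let $t=y/N$. The Cauchy–Schwarz inequality bounds the left side of (6) by $S_G(t)\sum_jy_jT_j(t_j)$, which is at most the right side. ∎

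## V. An Entropy Inequality for Block Matrices

Call a vector $G$ with positive entries *uniformly admissible* if for every $\gamma\in(0,1)$ there are real numbers $\mu,c_1,\dots,c_d$ such that

$$
\varphi_j(x)\le c_j+\mu x\qquad\text{for all }j\text{ and all }x\in[0,\gamma],\tag{8}
$$

$$
\varphi_k(\gamma)+\sum_{j\ne k}c_j+\mu(1-\gamma)\le1\qquad\text{for all }k.\tag{9}
$$

These conditions certify that $S_G(t)\le1$ whenever the largest entry of $t$ is $\gamma$. The additional requirement is that a single slope $\mu$ works wherever that entry is located.

**Theorem 7.** *Let $G$ be uniformly admissible. Every $d\times d$ block matrix $X=(X_{jk})$ with square blocks of equal size satisfies*

$$
E(X)-\sum_{j,k}E(X_{jk})\ \ge\ \Big(\sum_j\sqrt{s_j}\,\|X_{jj}\|\Big)^2-\sum_{j,k}G_j\|X_{jk}\|^2 .\tag{10}
$$

The proof uses two lemmas. The first replaces $X^\dagger X$ by a $d\times d$ density matrix. Its second part uses Petz's argument for monotonicity via the relative modular operator [14].

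**Lemma 8.** *Let $\omega$ be a positive definite density matrix on $\mathbb C^d\otimes\mathcal H$. There is a positive definite density matrix $\bar\omega$ on $\mathbb C^d$, with largest eigenvalue $\gamma$, such that the following hold.*

1. *There are matrices $M_k$ with $\omega\le\bigoplus_kM_k$ and $\mathrm{Tr}M_k\le\gamma$ for all $k$.*
2. *Let $\xi$ be an invertible matrix on $\mathcal H$ with $\|\xi\|=1$. Put $\tau=\xi\xi^\dagger$, $\Delta=\mathsf L_\tau^{-1}\mathsf R_\omega$, and $\hat\xi=\langle j|\otimes\xi$. Then $\langle\hat\xi,\Delta^\nu\hat\xi\rangle\le\langle j|\bar\omega^\nu|j\rangle$ for all $j$ and $0<\nu\le1$.*

**Proof.** Minimize $m$ subject to $\omega\le\bigoplus_kM_k$ and $\mathrm{Tr}M_k\le m$ for all $k$. The dual program maximizes $\mathrm{Tr}\,\omega P$ over $P\ge0$ with diagonal blocks $P_{kk}=q_kI$, where $q$ is a probability vector. Both programs are strictly feasible, so they attain a common value $m$.

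Factor an optimal $P$ as a Gram matrix. This gives $P_{lk}=\sqrt{q_lq_k}\,V_l^\dagger V_k$, with isometries $V_k$ from $\mathcal H$ into a common space $\mathcal G$. If $q_k=0$, choose $V_k$ arbitrarily. Put

$$
V=\bigoplus_kV_k,\qquad\tilde\omega=V\omega V^\dagger,\qquad\bar\omega=\mathrm{Tr}_{\mathcal G}\,\tilde\omega .
$$

Then $\bar\omega$ is a density matrix. It is positive definite because $\tilde\omega$ dominates a positive multiple of $\bigoplus_kV_kV_k^\dagger$. Moreover,

$$
\gamma\ge\sum_{k,l}\sqrt{q_kq_l}\,\bar\omega_{kl}=\mathrm{Tr}\,\omega P=m,
$$

which proves the first claim.

For the second claim, let $\tilde\xi=\xi V_j^\dagger$ and $\tilde\Delta=\mathsf L_\tau^{-1}\mathsf R_{\tilde\omega}$. The map $\mathcal Jw=w\otimes\tilde\xi$ is an isometry on row vectors $w$ of length $d$. Since $\tilde\xi^\dagger\tau^{-1}\tilde\xi=V_jV_j^\dagger\le I$,

$$
\langle\mathcal Jw,\tilde\Delta\mathcal Jw\rangle=\mathrm{Tr}\big[(w^\dagger w\otimes V_jV_j^\dagger)\tilde\omega\big]\le w\bar\omega w^\dagger .
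$$

Thus $\mathcal J^\dagger\tilde\Delta^\nu\mathcal J\le(\mathcal J^\dagger\tilde\Delta\mathcal J)^\nu\le\mathsf R_{\bar\omega}^\nu$. Evaluate this at $w=\langle j|$, using $\mathcal Jw=\hat\xi V^\dagger$ and $\tilde\omega^\nu=V\omega^\nu V^\dagger$. ∎

The second lemma bounds a single block row.

**Lemma 9.** *Let $\omega,\bar\omega,\gamma$ be as in Lemma 8, and let $u$ be a unit eigenvector of $\bar\omega$ for $\gamma$. Let $g>0$ and $\phi(x)=1/(g-\ln x)$, and let $\ell$ be affine with $\ell\ge\phi$ on $[0,\gamma]$. For a block row $\Psi=(\Psi_1,\dots,\Psi_d)$, put*

$$
Q_g(\Psi)=g\|\Psi\|^2-\mathrm{Tr}\,\Psi^\dagger\Psi\ln\omega-\sum_kE(\Psi_k).
$$

*If $\Psi_j$ is invertible, then*

$$
2\|\Psi_j\|-Q_g(\Psi)\le\langle j|\ell(\bar\omega)|j\rangle-|u_j|^2\big(\ell(\gamma)-\phi(\gamma)\big).\tag{11}
$$

**Proof.** *Reduction to a tangent line.* The right side of (11) does not increase when $\ell$ is lowered on $[0,\gamma]$. Translate $\ell$ downward until it touches $\phi$. If it touches only at $\gamma$, increase its slope about that point for as long as it remains a majorant. Contact at $0$ is impossible because $\phi'(0+)=\infty$. We may therefore assume that $\ell$ is tangent to $\phi$ at some $\theta\in(0,\gamma]$.

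Put $T=g-\ln\theta$, $a=1/T$, and $\Lambda=\ln(\gamma/\theta)<T$. We choose $\nu\in(0,1]$ such that

$$
\kappa_\nu(\Lambda)=T.\tag{12}
$$

If $\theta<\gamma$, the inequality $\phi(\gamma)\le\ell(\gamma)$ reads $\Lambda+\Lambda^2/(T-\Lambda)\le e_1(\Lambda)$. Since $e_\nu(\Lambda)\to\Lambda$ as $\nu\to0$, some $\nu\in(0,1]$ satisfies $e_\nu(\Lambda)=\Lambda+\Lambda^2/(T-\Lambda)$, which is (12). If $\theta=\gamma$, then $\phi''(\gamma)\le0$. This means $T\ge2$, and we take $\nu=2/T$.

Define $\hat\phi(x)=a+a^2e_\nu(\ln(x/\theta))$. This function is concave and has tangent $\ell$ at $\theta$. Together with (12), this gives

$$
\hat\phi\le\ell,\qquad\hat\phi(\gamma)=\phi(\gamma).\tag{13}
$$

*The entropy terms.* Let $\xi=\Psi_j/\|\Psi_j\|$, define $\tau,\Delta,\hat\xi$ as in Lemma 8, and put $Y=\Psi-a\hat\xi$. Consider

$$
\mathcal D(\Psi)=\sum_k\big[\langle\Psi_k,(\ln\tau)\Psi_k\rangle+E(\Psi_k)\big].
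$$

A block proportional to $\xi$ contributes zero to this sum. Hence $\mathcal D(\Psi)=\mathcal D(Y)$. For $\alpha_0,\alpha_1>0$,

$$
\begin{aligned}
\langle Y,\ln(\alpha_0\mathsf L_\tau+\alpha_1\mathsf R_\omega)Y\rangle
&\le\sum_k\langle Y_k,\ln(\alpha_0\mathsf L_\tau+\alpha_1\mathsf R_{M_k})Y_k\rangle\\
&\le\|Y\|^2\ln(\alpha_0+\alpha_1\gamma)-\sum_kE(Y_k).
\end{aligned}
$$

The first inequality is operator monotonicity of the logarithm. The second is Lemma 1 together with $\mathrm{Tr}M_k\le\gamma$. Since $\mathsf L_\tau$ commutes with $\Delta$, we obtain

$$
\mathcal D(\Psi)\le-\Big\langle Y,\ln\frac{\alpha_0+\alpha_1\Delta}{\alpha_0+\alpha_1\gamma}\,Y\Big\rangle .
$$

Take $\alpha_0+\alpha_1x$ to be the tangent at $\gamma$ to $\exp\kappa_\nu(\ln(x/\theta))$, and write $K=\ln(\Delta/\theta)$. Lemma 2 and (12) give

$$
\mathcal D(\Psi)\le\langle Y,(T-\kappa_\nu(K))Y\rangle.\tag{14}
$$

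*Completing the square.* We now have

$$
\begin{aligned}
2\|\Psi_j\|-Q_g(\Psi)
&=2\langle\hat\xi,\Psi\rangle-\langle\Psi,(T-K)\Psi\rangle+\mathcal D(\Psi)\\
&\le a+a^2\langle\hat\xi,K\hat\xi\rangle+2a\,\mathrm{Re}\langle K\hat\xi,Y\rangle-\langle Y,(\kappa_\nu(K)-K)Y\rangle\\
&\le a+a^2\langle\hat\xi,e_\nu(K)\hat\xi\rangle\\
&\le\langle j|\hat\phi(\bar\omega)|j\rangle .
\end{aligned}
$$

The equality uses $\ln\mathsf R_\omega=\ln\Delta+\ln\mathsf L_\tau$. The first inequality follows from (14) on substituting $\Psi=Y+a\hat\xi$ and $aT=1$. The second maximizes over $Y$, using $\kappa_\nu(y)>y$ and $y+y^2/(\kappa_\nu(y)-y)=e_\nu(y)$. The third is the second part of Lemma 8.

Finally, expand in an eigenbasis of $\bar\omega$ containing $u$ and apply (13). This gives (11). ∎

**Proof of Theorem 7.** By homogeneity and continuity, assume that $\|X\|=1$ and that $X$ and all $X_{jj}$ are invertible. Apply Lemma 8 to $\omega=X^\dagger X$. Then $0<\gamma<1$, so we may choose $\mu,c_j$ satisfying (8) and (9).

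Let $X_j$ be the $j$th block row and put $b=\sum_j\sqrt{s_j}\|X_{jj}\|$. Apply Lemma 9 with $g=G_j$, $\ell(x)=(c_j+\mu x)/s_j$, and $\Psi=X_j/(b\sqrt{s_j})$. Multiplying by $s_j$ and summing gives

$$
\begin{aligned}
2-\frac1{b^2}\sum_jQ_{G_j}(X_j)
&\le\mu+\sum_jc_j-\sum_k|u_k|^2\big(c_k+\mu\gamma-\varphi_k(\gamma)\big)\\
&=\sum_k|u_k|^2\Big[\varphi_k(\gamma)+\sum_{j\ne k}c_j+\mu(1-\gamma)\Big]\le1 .
\end{aligned}
$$

Thus $\sum_jQ_{G_j}(X_j)\ge b^2$. Since $\sum_jX_j^\dagger X_j=\omega$, this is (10). ∎

## VI. The Optimal Multipliers

### A. Ordering

**Lemma 10.** *If $G$ is optimal and $p_j\ge p_k$, then $0\le G_j-G_k\le\ln(p_j/p_k)$.*

**Proof.** If either inequality fails, we construct $G'$ with positive entries and the same $p$-average as $G$, such that $S_{G'}(t)<1$ for every positive probability vector $t$. The maximum of $S_{G'}$ is attained at a positive vector, because each summand has infinite slope at $0$. So this maximum is below $1$, and $G'$ stays admissible when it is lowered slightly. This contradicts optimality.

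Suppose first that $G_j<G_k$. Obtain $G'$ by replacing both entries by their $p$-weighted mean $\bar G$. Ordering the two coordinates so that $t_j\ge t_k$ does not decrease $S_{G'}$. For such $t$, strict convexity of $1/x$ gives

$$
S_G(t)-S_{G'}(t)>\frac{s_j(\bar G-G_j)}{(\bar G-\ln t_j)^2}-\frac{s_k(G_k-\bar G)}{(\bar G-\ln t_k)^2}\ge0,
$$

since the numerators are equal. Hence $S_{G'}(t)<1$.

Next put $g_i=G_i-\ln p_i$ and suppose that $g_j>g_k$. Obtain $G'$ by replacing $g_j$ and $g_k$ by their $p$-weighted mean $\bar g$. Then $G'_j\ge G'_k>G_k>0$. With $w_i=t_i/p_i$ and $\phi(w)=1/(\bar g-\ln w)$, these two coordinates contribute $s_j\phi(w_j)+s_k\phi(w_k)$ to $S_{G'}(t)$. If $w_k\ge w_j$, strict convexity gives

$$
S_G(t)-S_{G'}(t)>s_k(\bar g-g_k)\phi(w_k)^2-s_j(g_j-\bar g)\phi(w_j)^2\ge0 .
$$

If instead $w_j>w_k$, write $w_j=\bar w+a$ and $w_k=\bar w-b$ with $p_ja=p_kb$, so that $a\le b$. Replace them by $\bar w-a$ and $\bar w+b$. This gives a positive probability vector to which the preceding case applies. The change in $S_{G'}$ is $s_kO(b)-s_jO(a)$, where $O(x)=\phi(\bar w+x)-\phi(\bar w-x)$. With $T=\bar g-\ln w$,

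$$
\phi'''(w)=\frac{2T^2-6T+6}{w^3T^4}>0 .
$$

Hence $O$ is convex on $[0,b]$ with $O(0)=0$. So $O(b)/b\ge O(a)/a$, and the change is nonnegative. Again $S_{G'}(t)<1$. ∎

### B. Uniform admissibility

**Lemma 11.** *If $\rho$ is diffuse, every optimal $G$ is uniformly admissible, for every $\lambda>0$. If $p_1<1/3$, the same holds for all $\lambda$ in some interval $(0,\lambda_0]$.*

**Proof.** We call these the first and the second case and treat them together.

*Step 1: tangent lines with a common slope.* The derivative $\varphi_j'(x)=s_j/(xT_j(x)^2)$ decreases while $T_j>2$ and increases afterwards. In particular, it decreases on $(0,e^{-2}]$.

For $\mu\ge\mu_*:=\varphi_1'(1/14)$, let $\theta_j=\theta_j(\mu)$ solve $\varphi_j'(\theta_j)=\mu$ in $(0,1/14]$. The root $\theta_1$ exists by the choice of $\mu_*$. Lemma 10 gives $T_j(\theta_1p_j/p_1)\ge T_1(\theta_1)$, and so $\varphi'_j(\theta_1p_j/p_1)\le\mu$. Thus $\theta_j$ exists and $\theta_j\le\theta_1$. Using also $G_j\le G_1$ and $T_1(\theta_1)\ge\ln(1/\theta_1)$, we find

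$$
\frac{p_j}{p_1}=\frac{\theta_jT_j(\theta_j)^2}{\theta_1T_1(\theta_1)^2}\le\frac{\theta_j}{\theta_1}\Big(1+\frac{\ln(\theta_1/\theta_j)}{\ln(1/\theta_1)}\Big)^2 .\tag{15}
$$

Define the following functions of $\mu$:

$$
\Theta=\sum_j\theta_j,\qquad c_j=\varphi_j(\theta_j)-\mu\theta_j\ge0,\qquad U=\mu+\sum_jc_j .
$$

Then $dc_j/d\mu=-\theta_j$, and $\Theta$ decreases continuously to $0$. We claim that there is a $\mu_0\ge\mu_*$ with

$$
U(\mu_0)\le1,\qquad C\theta_1\le\Theta\le1\quad\text{for all }\mu\ge\mu_0 .\tag{16}
$$

Here $C=14$ in the first case, and $C$ is a fixed number in $(3,1/p_1)$ in the second.

In the first case, (3) and (15) give $\theta_j\ge z_j\theta_1$, so $\Theta\ge14\theta_1$. In particular $\Theta(\mu_*)\ge1$. Choose $\mu_0$ with $\Theta(\mu_0)=1$. Then $U(\mu_0)=S_G(\theta_1,\dots,\theta_d)\le1$.

In the second case, let $\lambda\le1/7$ and $\mu_0=1/2\ge\mu_*$. For $\mu\ge\mu_0$, the bound $T_j(\theta_j)\ge2$ gives $\theta_j\le s_j/2$ and $c_j\le s_j/2$. Hence $\Theta\le\lambda/2$ and $U(\mu_0)\le1$. As $\lambda\to0$, (15) gives $\Theta/\theta_1\ge1/p_1-o(1)$, uniformly in $\mu$ and $G$. So (16) holds for small $\lambda$.

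Let $\mu_1\ge\mu_0$ be the largest solution of $U=1$. Then $U\ge1$ on $[\mu_1,\infty)$.

*Step 2: what failure would imply.* Fix $\gamma\in(0,1)$ and put

$$
f_i(x)=\varphi_i(x)-\mu x,\qquad b_i=c_i-f_i(\gamma),\qquad V_i=U-b_i .
$$

Thus $V_k$ is the left side of (9). The function $f_i$ increases up to $\theta_i$, where it equals $c_i$, and then decreases. It may have a final increasing branch, which lies to the right of $e^{-2}$.

Suppose that some $\mu\ge\mu_1$ has $\max_iV_i\le1$. Then (9) holds and every $b_i\ge0$. By the shape of $f_i$, (8) holds too, and we are done.

Suppose therefore that $\max_iV_i>1$ throughout $[\mu_1,\infty)$. We derive a contradiction. Since $V_i\ge\mu(1-\gamma)$, the function $\max_iV_i$ attains its minimum on this interval. Fix a minimizing $\mu$, and call $i$ *active* if $V_i$ is maximal there. Put $\bar\theta=\Theta-(1-\gamma)$, so that $dV_i/d\mu=\theta_i-\bar\theta$.

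Let $\gamma_i=\gamma+\theta_i-\bar\theta=1-\Theta+\theta_i$, which lies in $[\theta_i,1]$. Apply Lemma 6 to the probability vector with $\gamma_i$ in position $i$ and $\theta_j$ in each other position $j$. This gives $V_i+f_i(\gamma_i)-f_i(\gamma)\le1$. Hence

$$
f_i(\gamma_i)<f_i(\gamma)\quad\text{for every active }i.\tag{17}
$$

The right derivative of $\max_iV_i$ is nonnegative, so some active $l$ has $\theta_l\ge\bar\theta$, that is, $\gamma_l\ge\gamma$. If $b_l<0$, then $\gamma$ lies on the final increasing branch of $f_l$, contrary to (17). Thus $b_l\ge0$. It follows that $U>1$ and $\mu>\mu_1$.

The left derivative is therefore nonpositive, so some active $k$ has $\theta_k\le\bar\theta$. Now $\theta_k\le\gamma_k\le\gamma$, and (17) places $\gamma$ on the final increasing branch of $f_k$. We have shown that

$$
\theta_k\le\bar\theta\le\theta_l\le\theta_1,\qquad\gamma>e^{-2},\qquad\varphi_k'(\gamma)>\mu .\tag{18}
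$$

*Step 3: the numbers $\theta_j$ are small.* By (16) and (18),

$$
(C-1)\theta_1\le\Theta-\bar\theta=1-\gamma .\tag{19}
$$

Let $\chi(x)=\sqrt x\ln(1/x)$. It increases up to $e^{-2}$ and decreases afterwards. The last inequality in (18) says that $\sqrt\gamma\,T_k(\gamma)<\sqrt{\theta_k}\,T_k(\theta_k)$. Since $G_k>0$, we have $T_k(\theta_k)/T_k(\gamma)\le\ln\theta_k/\ln\gamma$. Therefore

$$
\chi(\gamma)<\chi(\theta_k)\le\chi(\theta_1).\tag{20}
$$

Let $\mathcal L(\Lambda)=\coth(\Lambda/2)-2/\Lambda$, which increases from $0$ to $1$ on $(0,\infty)$. Put $\eta=\mathcal L(\ln(\gamma/\theta_1))$. We claim that

$$
(C-1)\eta\ge1+\gamma^{-1/2}.\tag{21}
$$

In the first case, (19) gives $\theta_1<(1-e^{-2})/13<1/15$. Since $\chi(1/15)<0.70<\chi(3/16)$, (20) gives $\gamma>3/16$. Then (19) gives $\theta_1<1/16$, and $\chi(1/16)=\chi(1/4)$ gives $\gamma>1/4$. Consequently $\gamma/\theta_1>13/3$ and

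$$
\eta>\frac85-\frac2{\ln(13/3)}>0.236>\frac3{13}.
$$

This proves (21).

In the second case, $\theta_1\le\lambda/2$. As $\lambda\to0$, (18) and (20) force $\gamma\to1$, and so $\eta\to1$. These bounds depend only on $\lambda$. Since $C>3$, (21) holds for all $\lambda$ up to some $\lambda_0>0$.

With $\beta=\sqrt\gamma$, (19) and (21) give

$$
\theta_1/\eta\le\beta-\beta^2 .\tag{22}
$$

*Step 4: the active indices lie on one curve.* Put $r_i=\varphi_i'(\gamma)/\mu$, so that

$$
s_i=\mu\theta_iT_i(\theta_i)^2=\mu\gamma r_iT_i(\gamma)^2 .\tag{23}
$$

Substituting into the definition of $b_i$ gives

$$
b_i/\mu=\gamma-\theta_i-\sqrt{\gamma r_i\theta_i}\,\ln(\gamma/\theta_i).
$$

All active indices have $b_i=b_l\ge0$. Put $c=\gamma-b_l/\mu$, which lies in $(\theta_l,\gamma]$. Then $r_k=r(\theta_k)$ and $r_l=r(\theta_l)$, where

$$
r(\theta)=\frac{(c-\theta)^2}{\gamma\,\theta\ln^2(\gamma/\theta)},\qquad0<\theta\le\theta_l .
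$$

With $\Lambda=\ln(\gamma/\theta)$, the bound $c\le\gamma$ gives

$$
-\frac{d\ln r}{d\ln\theta}=1-\frac2\Lambda+\frac{2\theta}{c-\theta}\ge\mathcal L(\Lambda)\ge\eta .\tag{24}
$$

*Step 5: the contradiction.* For an active $i$, take $y_i=\gamma r_i$ and $y_j=\theta_j$ for $j\ne i$. The entries of $y$ sum to

$$
N_i=1+\gamma(r_i-1)+\bar\theta-\theta_i .
$$

Put $\Sigma=\varphi_i(\gamma)+\sum_{j\ne i}\varphi_j(\theta_j)$. By (23), inequality (6) becomes

$$
\Sigma^2/\mu\le\Sigma/\mu-\gamma r_i\ln r_i+N_i\ln N_i .
$$

Use $\Sigma^2\ge2\Sigma-1$ and $V_i=\Sigma+\mu(1-\gamma-N_i+\gamma r_i)$. With $h$ as in Lemma 3, we get

$$
0<(V_i-1)/\mu\le h(N_i)-\beta^2h(r_i).\tag{25}
$$

If $r(\bar\theta)\ge1$, then (24) gives

$$
\ln r_k\ge\eta\ln(\bar\theta/\theta_k)\ge\eta(\bar\theta-\theta_k)/\theta_1 .
$$

By (22), $0\le\bar\theta-\theta_k\le(\beta-\beta^2)\ln r_k$. The first case of Lemma 3 contradicts (25) for $i=k$.

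If $r(\bar\theta)<1$, then (24) gives

$$
r_l\le(\bar\theta/\theta_l)^\eta\le1-\eta(\theta_l-\bar\theta)/\theta_1 .
$$

By (22), $0\le\theta_l-\bar\theta\le(\beta-\beta^2)(1-r_l)$, so $1-\beta(1-r_l)\le N_l\le1$. The second case of Lemma 3 contradicts (25) for $i=l$. ∎

For an arbitrary source, a Shapley–Folkman rounding argument gives a weaker conclusion.

**Lemma 12.** *If $G$ is admissible, then the vector with entries $G_j+\ln2$ is uniformly admissible.*

**Proof.** The shift replaces $\varphi_j(x)$ by $\varphi_j(x/2)$. Let $\bar\varphi_j$ be the least concave majorant of this function on $[0,1]$. Maximize $\sum_j\bar\varphi_j(x_j)$ over probability vectors, and take an extreme point of the set of maximizers.

Wherever $\bar\varphi_j(x)>\varphi_j(x/2)$, the point $x$ is interior and $\bar\varphi_j$ is locally affine. By extremality, this occurs in at most one coordinate. Raise that coordinate to $1$. The resulting vector $x'$ has sum at most $2$, so the maximum is at most $\sum_j\varphi_j(x'_j/2)\le1$.

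Lagrange duality now gives $\mu,c_j$ with $\bar\varphi_j(x)\le c_j+\mu x$ on $[0,1]$ and $\mu+\sum_jc_j\le1$. These numbers satisfy (8) and (9) for the shifted vector and every $\gamma$. ∎

## VII. Converse Proof of Theorem 4

Let $G$ be uniformly admissible, and define $O=\lambda|\psi\rangle\langle\psi|-\sum_jG_j|j\rangle\langle j|_R$ on $RB$. We claim that every vector $X$ on $R^nB^n$ satisfies

$$
E(X)\ge\sum_{i=1}^n\langle X|O_{R_iB_i}|X\rangle .\tag{26}
$$

The case $n=0$ is trivial. For the induction step, split $X$ into blocks according to $R_1$ and $B_1$. The expectation of $|\psi\rangle\langle\psi|$ on the first pair is

$$
\Big\|\sum_j\sqrt{p_j}X_{jj}\Big\|^2\le\Big(\sum_j\sqrt{p_j}\|X_{jj}\|\Big)^2 .
$$

Theorem 7 therefore gives $E(X)\ge\langle X|O_{R_1B_1}|X\rangle+\sum_{j,k}E(X_{jk})$. The vectors $X_{jk}$ decompose the marginal on the other $n-1$ pairs. Applying the induction hypothesis to each of them proves (26).

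Let $\Omega$ arise from a channel with distortion at most $D$. Each reference letter is still in the state $\rho$. Summing (26) over an optimal decomposition of $\Omega$ gives

$$
R_n(D)\ge\lambda(1-D)-\sum_jp_jG_j .\tag{27}
$$

**Part (a).** By Lemma 11, we may take $G$ optimal in (27) for every $\lambda>0$. Then (7) gives $R_n(D)\ge R_{\rm diag}(D)$. Together with (5) and (2), this proves (4).

**Part (b).** Put $D_{\max}=1-\mathrm{Tr}\rho^2$. If $H(J|Z)=0$, every posterior is deterministic and the fidelity in (1) equals $\sum_jp_j^2$. Hence $R_{\rm diag}$ vanishes exactly for $D\ge D_{\max}$.

A symmetric channel with small error probability $\varepsilon$ raises the fidelity above $\sum_jp_j^2$ by an amount of order $\sqrt\varepsilon$. By Fano's inequality, it has $H(J|Z)=O(\varepsilon\ln(1/\varepsilon))$. Thus $R_{\rm diag}(D_{\max}-\delta)=o(\delta)$.

By convexity, there is a $D_1<D_{\max}$ such that the subgradients on $[D_1,D_{\max})$ lie in $[-\lambda_0,0)$. On this interval, Lemma 11, (7), and (27) give the converse. For $D\ge D_{\max}$, all three rates are zero.

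**Part (c).** Apply Lemma 12 to an optimal $G$. Then (7) and (27) give $R_n(D)\ge R_{\rm diag}(D)-\ln2$.

To evaluate $R_1$, let $G$ be admissible. Let $X$ be an invertible $d\times d$ matrix of norm one, with rows $X_j$, and put $\omega=X^\dagger X$. By the Cauchy–Schwarz inequality,

$$
s_j|X_{jj}|^2\le\langle j|\varphi_j(\omega)|j\rangle\;X_j(G_j-\ln\omega)X_j^\dagger .
$$

A second application gives

$$
\Big|\sum_j\sqrt{s_j}X_{jj}\Big|^2\le\Big(\sum_j\langle j|\varphi_j(\omega)|j\rangle\Big)\Big(E(X)+\sum_jG_j\|X_j\|^2\Big).
$$

If $\omega=\sum_at_a|w_a\rangle\langle w_a|$, the first factor equals $\sum_{j,a}|\langle j|w_a\rangle|^2\varphi_j(t_a)$. By Birkhoff's theorem, this is an average of values of $S_G$ at permutations of $t$. It is therefore at most $1$.

By continuity and homogeneity, (26) holds for $n=1$ and every admissible $G$. Hence $R_1(D)\ge R_{\rm diag}(D)$, and (5) gives equality. ∎

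## VIII. Conclusion

For diffuse sources, and in particular for all sources of stable rank at least 19, the regularized formula of [4] with entanglement fidelity distortion reduces to the classical expression (1). A separate measurement of each letter, followed by conditional Schumacher compression, is optimal at every distortion. The same conclusion holds at low rates when the largest eigenvalue is below $1/3$.

The constants 14 and 19 come from the estimates in Lemma 11, and we do not claim that they are optimal. Qubit sources and flat spectra of small rank are not diffuse, but they are covered by [7] and [9]. For the remaining sources, such as a biased qutrit, we have shown only that regularization saves at most one qubit per letter. Whether it saves anything remains open.

## Appendix: Proofs of the Scalar Lemmas

**Proof of Lemma 2.** Write $\kappa=\kappa_1$, so that $\kappa_\nu(y)=\kappa(\nu y)/\nu$. Differentiation gives

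$$
\kappa'=\frac{(e^y-1)^2-y^2e^y}{(e^y-1-y)^2},\qquad1-\kappa'=\frac{y\,[y(e^y+1)-2(e^y-1)]}{(e^y-1-y)^2}.
$$

With $y=2w$, their ratio is

$$
\frac{\kappa'}{1-\kappa'}=\frac{e^w}2\,\frac{I_0(w)I_1(w)}{I_2(w)},
$$

where

$$
\begin{aligned}
I_0&=\frac{w+\sinh w}w=1+\int_0^1\cosh(wx)\,dx,\\
I_1&=\frac{\sinh w-w}{w^3}=\frac12\int_0^1(1-x)^2\cosh(wx)\,dx,\\
I_2&=\frac{w\cosh w-\sinh w}{w^3}=\frac12\int_0^1(1-x^2)\cosh(wx)\,dx .
\end{aligned}
$$

The ratio is positive, so $0<\kappa'<1$.

The integrals show that $0\le(\ln I_i)'\le1$ for $w\ge0$. The coefficients of $w^{2m}$ in $I_1$ and $I_2$ are $1/(2m+3)!$ and $(2m+2)/(2m+3)!$. Their ratio increases with $m$, so $(\ln I_1)'\le(\ln I_2)'$ for $w\ge0$. Hence $|(\ln(I_0I_1/I_2))'|\le1$ for $w\ge0$, and by evenness for all $w$. Therefore

$$
\frac{\kappa''}{\kappa'(1-\kappa')}=\frac d{dy}\ln\frac{\kappa'}{1-\kappa'}\le1 .
$$

Let $\Gamma(x)=\exp\kappa_\nu(\ln x)$, and evaluate the derivatives of $\kappa$ at $\nu\ln x$. Then

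$$
\frac{x\Gamma'}\Gamma=\kappa'\in(0,1),\qquad\frac{x^2\Gamma''}\Gamma=\nu\kappa''-\kappa'(1-\kappa')\le0 .
$$

These two relations prove the lemma. ∎

**Proof of Lemma 3.** In the first case, $h$ increases on $[1,\infty)$, so we may take $N=N(r)$ equal to its upper bound. Put $m=1+\beta(r-1)$, so that $N\le m$. Then

$$
\frac d{dr}h(N)=\frac{\beta m}r\ln N\le\frac\beta r\,m\ln m\le\beta^2\ln r=\beta^2h'(r).
$$

The second inequality is convexity of $x\ln x$. Integrating from $r=1$ proves the claim.

In the second case, $h$ decreases on $(0,1]$, and $h(1-x)=\sum_{i\ge2}x^i/(i(i-1))$. Hence $h(N)\le h(1-\beta(1-r))\le\beta^2h(r)$. ∎

## References

[1] B. Schumacher, "Quantum coding," *Phys. Rev. A* 51, 2738 (1995).

[2] H. Barnum, "Quantum rate-distortion coding," *Phys. Rev. A* 62, 042309 (2000).

[3] I. Devetak and T. Berger, "Quantum rate-distortion theory for memoryless sources," *IEEE Trans. Inf. Theory* 48, 1580 (2002).

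[4] M. M. Wilde, N. Datta, M.-H. Hsieh, and A. Winter, "Quantum rate-distortion coding with auxiliary resources," *IEEE Trans. Inf. Theory* 59, 6755 (2013); arXiv:1212.5316.

[5] P. W. Shor, "Equivalence of additivity questions in quantum information theory," *Commun. Math. Phys.* 246, 453 (2004).

[6] M. B. Hastings, "Superadditivity of communication capacity using entangled inputs," *Nature Phys.* 5, 255 (2009).

[7] D.-D. Dong, X.-K. Song, L. Ye, G. Adesso, and D. Wang, "Entanglement cost of an arbitrary state of two qubits," arXiv:2611.40180.

[8] G. Adesso and K. Fang, "Entanglement cost of all qubit-qudit states," arXiv:2612.26557.

[9] K. Fang, "Entanglement cost of quantum depolarization," arXiv:2610.00187, version of December 2026.

[10] "Correlations do not decrease entanglement cost," arXiv:2612.27106.

[11] Z. Tang, C. Zhu, G. Bai, and X. Wang, "Classical capacity and entanglement cost of the amplitude damping channel," arXiv:2609.28592.

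[12] S. Beigi, "Improved quantum hypercontractivity inequality for the qubit depolarizing channel," arXiv:2105.00462.

[13] R. Bhatia, *Matrix Analysis*, Springer (1997), Chapter V.

[14] D. Petz, "Quasi-entropies for finite quantum systems," *Rep. Math. Phys.* 23, 57 (1986).
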